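# Design-based inference for generalized network experiments with unknown networks: noise stability and a cube-root barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many network experiments, researchers are willing to specify how units respond to others but do not know who influences whom. We determine how precisely the direct effect of a key-intervention unit can be estimated under every such network-free model. The Horvitz–Thompson estimator under fair-coin randomization is minimax among all designs and estimators, up to a factor of two. The minimax rate is governed, up to at most a logarithmic factor, by the noise sensitivity of the permitted response rules. In particular, consistent estimation from one cluster is possible if and only if these rules are uniformly noise stable. For threshold responses with arbitrary unknown weights, the exact rate is $n^{-1/3}$, and we give finite-sample confidence intervals of optimal order in both the sample size and the level. This rate is a barrier. With binary outcomes, a faster rate is possible only if every response is approximately determined by boundedly many units.

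## 1 Introduction

Experiments in schools, villages and online markets often involve interference, in which one unit's outcome responds to other units' treatments. Investigators may know a small part of this pattern, such as each student's best friend, but rarely know the rest. The generalized network experiments of Chattopadhyay, Imai and Zubizarreta (2023) describe this situation. Each unit in a target population has a *key-intervention unit*, and the direct effect is the effect of that unit's treatment. The Horvitz–Thompson estimator of this effect is unbiased whatever the remaining interference may be.

Its precision is harder to assess. Those authors develop variance estimators under stratified interference, where all non-key units have the same influence, and under additive interference. Additivity is attractive because it restricts the form of the response and leaves the network free. It permits very little when outcomes are binary, however, since a two-valued additive function depends on at most one treatment. It has not been known which other assumptions of this kind support inference, or at what rate.

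In this paper, we answer both questions for all *network-free* models. Such a model specifies a family of response rules and allows the inputs of a rule to be connected to the intervention units in any way and with any signs (Section 3). Our target is the direct effect at the realized treatments of the other units.

First, we characterize the minimax rate over all designs and estimators (Section 4.1). The rate depends on how much a rule changes when a small random fraction of its inputs is reversed. This yields a necessary and sufficient condition for consistency. It also shows that hidden disjoint groups are, up to a logarithmic factor, the least favorable network for every model.

Second, we study *latent additive* interference, where an outcome is an unknown monotone function of an unknown weighted sum of treatments (Section 4.2). Every unit may affect every other. If $w_i$ is the share of the target population whose key-intervention unit is $i$, the minimax error in one cluster has order $(\sum_i w_i^{3/2})^{2/3}$. With $n$ equal shares, this is $n^{-1/3}$.

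Finally, we show that no network-free model for binary outcomes does better than $n^{-1/3}$ unless it is approximately sparse (Section 4.3). For such outcomes, some form of sparsity is therefore necessary for root-$n$ inference.

**Related literature.** Key-intervention units were introduced by Zigler and Papadogeorgou (2021). Most design-based methods assume stratified interference (Hudgens and Halloran 2008) or a known exposure mapping (Aronow and Samii 2017). Consistent estimation is impossible without any restriction (Basse and Airoldi 2018), and there are strong limits on testing exposure mappings (Gao et al. 2026).

The closest work gives sufficient conditions for estimating direct effects with an unknown or imperfectly specified network. Sävje, Aronow and Hudgens (2021) limit how many pairs of units are affected by a common treatment. Sävje (2024) restricts the dependence among specification errors, and Leung (2022) assumes that interference decays with network distance. Li and Wager (2022) obtain root-$n$ rates for smooth anonymous interference on random graphs, and Lu, Li and Liu (2024) do so for additive interference on a hidden network. These results do not give necessary conditions, and they do not cover threshold responses with arbitrary dense weights. Recent minimax theories (Kandiros, Harshaw and Sävje 2026; Karwa and Airoldi 2026) optimize over designs and estimators, as we do, but start from an exposure mapping.

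Our tools come from the analysis of Boolean functions (O'Donnell 2014). Noise stability is due to Benjamini, Kalai and Schramm (1999). Peres (2004) introduced a random grouping argument to bound the noise sensitivity of weighted majorities. We use his bound, and we also use his grouping to build least favorable experiments. The barrier relies on Bourgain's (2002) theorem as sharpened by Kindler, Kirshner and O'Donnell (2018). Sums resembling our estimation error also arise for stable learning algorithms, where Bousquet, Klochkov and Zhivotovskiy (2020) bound them by a different dyadic decomposition.

## 2 Binary outcomes in an anti-conflict experiment

### 2.1 Background

Paluck, Shepherd and Aronow (2016) randomized eligible students to an anti-conflict program. In the reanalysis by Chattopadhyay et al. (2023), the estimated direct effect on wearing an anti-conflict wristband is 0.14 among eligible students. Its standard error is 0.02 under stratified interference and 0.15 under additive interference. The conclusion therefore depends on the interference model.

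This outcome is binary. An additive function with two nonzero slopes takes at least three values, so additivity allows each student to respond to only one person. A more natural description is that a student wears the wristband once the weighted pressure from treated peers passes a personal threshold (Granovetter 1978).

### 2.2 Motivating questions

Threshold responses can invalidate the usual confidence intervals.

**Example 1 (Hidden friendship groups).** Assign treatments $Z_i=\pm1$ to $n$ students by fair coins. The students form unobserved groups of even size $m$. The outcome $Y_i=\pm1$ is the majority treatment among the other $m-1$ members of the group, so a student's own treatment has no effect. If $\sigma_G=\sum_{i\in G}Z_i$, then
$$
\sum_{i\in G}Z_iY_i=\begin{cases}|\sigma_G|,&\sigma_G\ne0,\\-m,&\sigma_G=0.\end{cases}
$$
The estimator $\hat\theta=2n^{-1}\sum_iZ_iY_i$ has mean zero, but only because of rare ties.

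If $n^{2/3}\ll m\ll n$, the probability that any group is tied is at most $nm^{-3/2}\to0$. The law of large numbers then gives $\sqrt m\,\hat\theta\to\sqrt{8/\pi}$ in probability. Hence any interval centered at $\hat\theta$ with length $O(n^{-1/2})$ has coverage tending to zero.

We ask whether another design or estimator avoids this failure, whether other networks are worse, and whether some other model for dense interference restores the usual rate.

## 3 Methodological framework

### 3.1 Setup and notation

There are $K\ge1$ clusters. Cluster $k$ has intervention units $\mathcal I_k$ and a target population $\mathcal S_k$, which may contain units that are ineligible for treatment. We code treatments as $Z_i\in\{-1,1\}$ and scale outcomes to $[-1,1]$. Potential outcomes are fixed, and each depends only on treatments in the unit's own cluster.

Unit $j\in\mathcal S_k$ has weight $v_j=1/(K|\mathcal S_k|)$ and a known key-intervention unit $i^*=i^*(j)\in\mathcal I_k$. We write its potential outcome as $Y_j(a,z_{-i^*})$, where $a$ is the key treatment. The *load* of intervention unit $i$ is
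$$
w_i=\sum_{j:\,i^*(j)=i}v_j .
$$
The experiment is *balanced* if every cluster has $n\ge2$ intervention units and all loads equal $1/N$, where $N=Kn$. In the *fair-coin design*, the $Z_i$ are independent and uniform. We write $c$ and $C$ for positive universal constants, and $\asymp$ for equality up to such constants.

### 3.2 Network-free interference

A *rule* is a function $f:\{-1,1\}^M\to[-1,1]$, for any $M\ge0$. A *rewiring* of $f$ is a function $z\mapsto f(\ell_1,\dots,\ell_M)$, where $z$ has any dimension and each $\ell_h$ is either a constant $\pm1$ or a signed coordinate $\pm z_i$. A family $\mathcal F$ of rules is *network-free* if it contains the constant $1$ and is closed under negation and rewiring.

Any collection of rules generates such a family. The closure conditions express ignorance about which units supply the inputs, how many inputs each supplies, and the direction of their influence.

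**Assumption 1 (Network-free interference).** For a network-free family $\mathcal F$, we have $Y_j(a,\cdot)\in\mathcal F$ for all $j$ and both $a=\pm1$.

The rules are unknown. They may differ across units and across levels of the key treatment.

**Example 2 (Low-order and sparse interference).** The rules that are polynomials of degree at most $d$ form a network-free family. The case $d=1$ contains bounded additive interference. The rules that depend on at most $d$ inputs form another such family.

**Example 3 (Latent additive interference).** Let $\mathcal L_d$ consist of the rules $g(p(z))$, where $p$ is a real polynomial of degree at most $d$ and $g:\mathbb R\to[-1,1]$ is monotone. We call $\mathcal L_1$ the latent additive model. It contains all threshold responses, with no restriction on the number, size or signs of the weights.

### 3.3 Estimands and estimation

The *realized direct effect* is
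$$
\theta=\sum_jv_j\{Y_j(1,Z_{-i^*})-Y_j(-1,Z_{-i^*})\}.
$$
This is the key-unit version of the assignment-conditional effect of Sävje et al. (2021). Under the fair-coin design, $\mathbb E\theta$ is the direct effect $\mathrm{DE}^\pi$ of Chattopadhyay et al. (2023), with $\pi$ equal to the design. The two estimands coincide when the key treatment does not interact with the other treatments. All our lower bounds use outcomes of this type, so they also hold for $\mathrm{DE}^\pi$.

When there are interactions, $\mathrm{DE}^\pi$ generally cannot be learned from one cluster. To see this, draw a fair sign $s$ and compare $Y_j=sz_{i^*}z_1$ with $Y_j=sz_{i^*}$, setting $Y_j=1$ in both cases if $i^*=1$. The data have the same distribution, while $\mathrm{DE}^\pi$ equals $0$ in the first case and $2s(1-w_1)$ in the second. We therefore target $\theta$.

Under the fair-coin design, the Horvitz–Thompson estimator is
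$$
\hat\theta=2\sum_jv_jZ_{i^*}Y_j^{\rm obs}.
$$
We compare it with the minimax risk
$$
R=\inf_{\text{design},\ \tilde\theta}\ \sup_{Y}\ \mathbb E|\tilde\theta-\theta| .
$$
The infimum is over all distributions of $Z$ and all estimators. The supremum is over potential outcomes satisfying Assumption 1.

## 4 Design-based inference

In this section, we first treat a general model and then turn to latent additive interference and binary outcomes. Proofs are in Appendix A of the Supplementary Materials.

### 4.1 The general minimax rate

A *null configuration* $\mathbf f=(f_i)$ gives each intervention unit $i$ a rule $f_i\in\mathcal F$ of the other treatments in its cluster. With $Z$ uniform, let
$$
S(\mathbf f)=\sum_iw_iZ_if_i(Z_{-i}),\qquad \Gamma=\sup_{\mathbf f}\mathbb E|S(\mathbf f)|.
$$
Thus $2S(\mathbf f)$ is the apparent direct effect created by interference alone. The next theorem shows that no procedure can distinguish it from a real effect.

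**Theorem 4.1 (Optimality of the Horvitz–Thompson estimator).** Under Assumption 1, the following hold for arbitrary clusters and loads.

(a) We have $\Gamma\le R\le2\Gamma$. The risk of $\hat\theta$ under the fair-coin design is at most $2\Gamma$.

(b) For every design, estimator $\tilde\theta$, null configuration $\mathbf f$ and $u>0$, there are potential outcomes in the model with
$$
\Pr(|\tilde\theta-\theta|\ge u)\ge\tfrac12\Pr(|S(\mathbf f)|\ge u).
$$

(c) Suppose that, under some design, an interval covers $\theta$ with probability at least $1-\alpha$ throughout the model. Then, for some outcomes that depend on key treatments only, its length is at least $2u$ with probability at least $\Pr(|S(\mathbf f)|\ge u)-2\alpha$.

By part (c), the cost of allowing interference is paid even when none is present.

The quantity $\Gamma$ involves all networks and all combinations of rules. We now reduce it to a property of a single rule. Let $X$ be a uniform input to $f$. For an integer $m\ge2$, obtain $X'$ by reversing each coordinate of $X$ independently with probability $1/m$. Define
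$$
T_mf(X)=\mathbb E\{f(X')\mid X\},\qquad U_{f,m}=f-T_mf .
$$
For $L\ge1$, define
$$
\|U\|_{(L)}=\inf_{U=V+W}\Big\{\mathbb E|V|+\sqrt{\mathbb EW^2/L}\Big\},
$$
where $V$ and $W$ are functions of $X$. For mean-zero $U$, this is the order of the mean absolute value of an average of $L$ independent copies. Finally, set
$$
\lambda(m)=\sup_{f\in\mathcal F}\mathbb E|U_{f,m}|,\qquad
\kappa(m)=\sup_{f\in\mathcal F}\|U_{f,m}\|_{(N/m)} .
$$
The family is *uniformly noise stable* if $\lambda(m)\to0$ as $m\to\infty$.

**Theorem 4.2 (Minimax rate under network-free interference).** In a balanced experiment, every network-free family satisfies
$$
\frac1{150}\max\Big\{N^{-1/2},\ \max_{2\le m\le n}\kappa(m)\Big\}
\ \le\ R\ \le\ 
2N^{-1/2}+10\sum_{\substack{m=2,4,8,\dots\\ m\le n}}\kappa(m).
$$

The two sides differ by a factor of at most $C\log n$. The lower bound uses only disjoint hidden groups of size $m$. Overlapping neighborhoods, hubs and dense connections therefore add at most a logarithmic factor to the difficulty. For consistency, the characterization is exact.

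**Corollary 4.3 (Necessary and sufficient condition for consistency).** Consider balanced experiments. If $\mathcal F$ is uniformly noise stable, then $\sqrt K R\to0$ as $n\to\infty$, uniformly in $K$. Otherwise, there is $c_{\mathcal F}>0$ such that $R\ge c_{\mathcal F}K^{-1/2}$ for all $n$ and $K$.

Without noise stability, a cluster of any size is worth only a bounded number of independent observations.

For the models in Section 3.2, the logarithmic factor disappears.

**Corollary 4.4 (Exact rates).** In a balanced experiment, for $d\ge1$, the minimax risk has the following order.

| Rules | Order of $R$ |
|---|---|
| Unrestricted | $K^{-1/2}$ |
| Degree at most $d$, or at most $d$ relevant inputs | $\sqrt{\min(d,n)/N}$ |
| Latent additive, $\mathcal L_1$ | $\min\{N^{-1/3},\ K^{-1/2}n^{-1/4}\}$ |
| Latent order $d$, $\mathcal L_d$ | $\min\{(d^2/N)^{1/3},\ (d/K)^{1/2}n^{-1/4},\ K^{-1/2}\}$ |

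For $d\ge2$, the upper bound in the last row uses the recent preprint proving the asymptotic Gotsman–Linial conjecture (OpenAI 2026). No other result in this paper depends on that preprint.

The third row changes regime at $K\asymp\sqrt n$. With fewer clusters than this, knowing that interference stops at cluster boundaries does not improve the rate.

### 4.2 Inference under latent additive interference

We now allow arbitrary loads, as when a few popular students are the best friends of many others. Write $\|w\|_{3/2}=(\sum_iw_i^{3/2})^{2/3}$.

**Theorem 4.5 (Finite-sample inference under latent additivity).** Let $\mathcal F=\mathcal L_1$.

(a) Under the fair-coin design, for any clusters, loads and $u>0$,
$$
\Pr(|\hat\theta-\theta|\ge u)\le16\,(\|w\|_{3/2}/u)^{3/2}.
$$
Hence $\hat\theta\pm(16/\alpha)^{2/3}\|w\|_{3/2}$ has coverage at least $1-\alpha$.

(b) If $K=1$, then for every design and estimator there are binary outcomes in the model with $\Pr(|\tilde\theta-\theta|\ge\|w\|_{3/2}/5)\ge1/8$. Consequently,
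$$
\|w\|_{3/2}/40\le R\le20\|w\|_{3/2}.
$$

(c) If $K=1$ and the experiment is balanced, then for $0<u\le1/2$,
$$
\inf_{\text{design},\ \tilde\theta}\ \sup_Y\ \Pr(|\tilde\theta-\theta|\ge u)\asymp\min\{1,\ n^{-1/2}u^{-3/2}\}.
$$

Under additive interference, the minimax risk has order $\|w\|_2$, by Theorem 4.1, Lemma A1 and Khintchine's inequality. Moving additivity to the latent scale thus replaces the $\ell_2$ norm of the loads by the $\ell_{3/2}$ norm.

Part (c) shows that, for $\alpha$ below a universal constant, the optimal worst-case interval length has order $\min\{1,\alpha^{-2/3}n^{-1/3}\}$. Taking $u=1/2$ shows that every estimator has worst-case root mean squared error at least $cn^{-1/4}$. An interval based on a uniform variance bound therefore cannot attain the optimal length.

Appendix B extends part (a) to unequal treatment probabilities and to stratified complete randomization, the design of the school experiment. It also treats multiple key-intervention units.

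### 4.3 A cube-root barrier for binary outcomes

Call a family of $\pm1$-valued rules *approximately sparse* if, for each $\varepsilon>0$, there is a finite $J$ with the following property: every rule agrees, on at least a fraction $1-\varepsilon$ of its inputs, with a function of at most $J$ coordinates.

**Theorem 4.6 (Cube-root barrier).** Let $\mathcal F$ be a network-free family of $\pm1$-valued rules that is not approximately sparse. Then there is $c_{\mathcal F}>0$ such that, in balanced experiments with one cluster,
$$
R\ge c_{\mathcal F}\,n^{-1/3}\qquad\text{for all }n\ge2.
$$

Binary threshold rules include majorities of arbitrarily many inputs, so they are not approximately sparse. By Theorem 4.5, they attain the barrier. Among network-free models in which a binary outcome can depend diffusely on many units, the threshold model therefore has the best possible rate.

## 5 Concluding remarks

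We showed that, when the network is unknown, the precision of a direct effect estimate is governed by the noise sensitivity of the response rules. Dense and discontinuous interference is compatible with consistent estimation from one cluster. With binary outcomes, the price is a rate no faster than $n^{-1/3}$.

Our results have several limitations. The lower bounds use spillovers of both signs, so they do not address models with known signs. They are worst-case statements about fixed outcomes and do not conflict with faster rates that average over a random graph or outcome noise. The constant in Theorem 4.5(a) is not optimized, and the interval is informative only in very large experiments. We also leave open whether some network-free binary model has a rate strictly between $n^{-1/2}$ and $n^{-1/3}$.

## References

Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics* 11.

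Basse, G. W. and Airoldi, E. M. (2018). Limitations of design-based causal inference and A/B testing under arbitrary and network interference. *Sociological Methodology* 48.

Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS* 90.

Bourgain, J. (2002). On the distribution of the Fourier spectrum of Boolean functions. *Israel Journal of Mathematics* 131.

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *Conference on Learning Theory*.

Chattopadhyay, A., Imai, K. and Zubizarreta, J. R. (2023). Design-based inference for generalized network experiments with stochastic interventions. arXiv:2312.03268.

Gao, C., Harshaw, C., Sävje, F. and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.

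Granovetter, M. (1978). Threshold models of collective behavior. *American Journal of Sociology* 83.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *Journal of the American Statistical Association* 103.

Johnson, W. B. and Schechtman, G. (1989). Sums of independent random variables in rearrangement invariant function spaces. *Annals of Probability* 17.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Kindler, G., Kirshner, N. and O'Donnell, R. (2018). Gaussian noise sensitivity and Fourier tails. *Israel Journal of Mathematics* 225.

Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica* 90.

Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. *Annals of Statistics* 50.

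Lu, X., Li, H. and Liu, H. (2024). Estimation and inference of average treatment effects under heterogeneous additive treatment effect model. arXiv:2408.17205.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

OpenAI (2026). Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math.

Paluck, E. L., Shepherd, H. and Aronow, P. M. (2016). Changing climates of conflict: a social network experiment in 56 schools. *Proceedings of the National Academy of Sciences* 113.

Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Sävje, F. (2024). Causal inference with misspecified exposure mappings: separating definitions and assumptions. *Biometrika* 111.

Sävje, F., Aronow, P. M. and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics* 49.

Zigler, C. M. and Papadogeorgou, G. (2021). Bipartite causal inference with interference. *Statistical Science* 36.

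# Supplementary Materials

## A Proofs of theorems and corollaries

### A.1 Preliminary lemmas

The four lemmas in this section are known or standard, and we include proofs for completeness. Write $f(z)=\sum_B\hat f(B)\prod_{h\in B}z_h$. The operator $T_m$ multiplies $\hat f(B)$ by $\rho^{|B|}$, where $\rho=1-2/m$, and it is a contraction in $L^1$. We extend the notation $S(\mathbf g)$ to arbitrary real functions $g_i$ that do not depend on $z_i$.

**Lemma A1.**

(i) $\mathbb ES(\mathbf g)^2\le\sum_iw_i^2\sum_B(|B|+1)\hat g_i(B)^2$.

(ii) For any real $f$, $\ \sum_B(|B|+1)\widehat{T_mf}(B)^2\le\frac m2\mathbb Ef^2$.

(iii) If $|f|\le1$, then $\sum_B|B|\,\widehat{T_mf}(B)^2\le\frac m2\mathbb E|U_{f,m}|$.

*Proof.* The coefficient of $S(\mathbf g)$ at $B$ is $\sum_{i\in B}w_i\hat g_i(B\setminus\{i\})$. Parseval's identity and the Cauchy–Schwarz inequality give (i). Part (ii) follows from $(b+1)\rho^{2b}\le\sum_{h=0}^b\rho^h\le m/2$. For (iii), use $b\rho^{2b}\le\sum_{h=0}^{b-1}\rho^h=\frac m2(1-\rho^b)$ together with
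$$
\sum_B(1-\rho^{|B|})\hat f(B)^2=\mathbb E(fU_{f,m})\le\mathbb E|U_{f,m}|.\qquad\blacksquare
$$

The next lemma is a special case of the inequalities of Johnson and Schechtman (1989).

**Lemma A2.** If $U_1,\dots,U_L$ are independent copies of a bounded mean-zero variable $U$, then $\mathbb E|\sum_bU_b|\ge L\|U\|_{(L)}/37$.

*Proof.* Let $Q=\mathbb E(\sum_bU_b^2)^{1/2}$, and assume $Q>0$. Symmetrization and Khintchine's inequality give $\mathbb E|\sum_bU_b|\ge Q/\sqrt8$.

Put $t=4Q$, $V=U\mathbf 1(|U|>t)$ and $W=U-V$. By Markov's inequality, $\Pr(\max_b|U_b|>t)\le1/4$. Considering the first index with $|U_b|>t$ gives
$$
Q\ge\sum_b\mathbb E|V_b|\,\Pr\Big(\max_{b'<b}|U_{b'}|\le t\Big)\ge\tfrac34L\,\mathbb E|V|.
$$
Next, $H=\sum_bW_b^2$ has variance at most $t^2\mathbb EH$. If $\mathbb EH>8t^2$, Chebyshev's inequality gives $\Pr(H\ge\mathbb EH/2)\ge1/2$. Then $Q\ge\mathbb E\sqrt H>t=4Q$, which is impossible. Hence $L\,\mathbb EW^2\le8t^2$, and
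$$
L\|U\|_{(L)}\le(4/3+4\sqrt8)Q\le13Q.
$$
The claim follows since $13\sqrt8<37$. ∎

Let $z^{\oplus i}$ denote $z$ with coordinate $i$ reversed. The following construction is due to Peres (2004).

**Lemma A3.** Let $f$ have $M$ inputs. Draw $x\in\{-1,1\}^M$, $\phi:\{1,\dots,M\}\to\{1,\dots,m\}$ and $z\in\{-1,1\}^m$ independently and uniformly. Put $X_h=x_hz_{\phi(h)}$ and $F(z)=f(X)$, so that $F$ is a random rewiring of $f$. Then $X$ is uniform and, for each $i$,
$$
\mathbb E\{F(z)-F(z^{\oplus i})\mid X\}=U_{f,m}(X).
$$

*Proof.* Given $(\phi,z)$, the vector $X$ is uniform, so it is independent of $\phi$. Reversing $z_i$ reverses the coordinates of $X$ in $\phi^{-1}(i)$. This set contains each coordinate independently with probability $1/m$. ∎

**Lemma A4.** For $\mathcal L_1$, $\lambda(m)\le2/\sqrt m$. For $\mathcal L_d$, $\lambda(m)\le16d/\sqrt m$.

*Proof.* Take $\operatorname{sgn}(0)=1$. Any $f\in\mathcal L_d$ equals $\frac12\int_{-1}^1\operatorname{sgn}(f-t)\,dt$. On the finite cube, each integrand is the sign of a polynomial of degree at most $d$. By convexity, it suffices to consider such signs, and their rewirings are of the same type. Lemma A3 and Jensen's inequality give
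$$
\mathbb E|U_{f,m}|\le\frac2m\,\mathbb E\,I(F),\qquad I(F)=\sum_{i=1}^m\Pr_z\{F(z)\ne F(z^{\oplus i})\}.
$$
If $d=1$, then $F$ is increasing or decreasing in each coordinate. Hence $I(F)=\sum_i|\hat F(\{i\})|\le\sqrt m$. For general $d$, OpenAI (2026) proves that the sign of a polynomial of degree at most $d$ on $\{-1,1\}^m$ satisfies $I(F)\le8d\sqrt m$. ∎

### A.2 Proof of Theorem 4.1

For $a=\pm1$,
$$
2aY_j(a,\cdot)=Y_j(1,\cdot)-Y_j(-1,\cdot)+a\{Y_j(1,\cdot)+Y_j(-1,\cdot)\}.
$$
Therefore
$$
\hat\theta-\theta=2S(\bar{\mathbf f}),\qquad
\bar f_i=\sum_{j:\,i^*(j)=i}\frac{v_j}{2w_i}\{Y_j(1,\cdot)+Y_j(-1,\cdot)\},\tag{A1}
$$
where we set $\bar f_i=1$ if $w_i=0$. Each $\bar f_i$ is a convex combination of rules in $\mathcal F$. Since $\mathbb E|S|$ is convex, $\mathbb E|\hat\theta-\theta|\le2\Gamma$.

For the lower bounds, fix a null configuration $\mathbf f$ and an arbitrary design. We construct two priors on the potential outcomes. In both, $i$ denotes $i^*(j)$.

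*Interference without a direct effect.* Draw independent fair signs $s=(s_i)$ and set
$$
Y_j(z)=s_if_i\big((s\circ z)_{-i}\big),
$$
where $\circ$ is the coordinatewise product. These outcomes satisfy Assumption 1, and $\theta=0$. Whatever the design, $X=s\circ Z$ is uniform and independent of $Z$. Since $s_i=Z_iX_i$, the observed outcome is $Z_iX_if_i(X_{-i})$.

*A direct effect without interference.* Draw $X$ uniformly and set
$$
Y_j(z)=z_iX_if_i(X_{-i}).
$$
The functions $Y_j(\pm1,\cdot)$ are constants obtained from $f_i$ by rewiring and negation, so Assumption 1 holds. The observed outcome is again $Z_iX_if_i(X_{-i})$. Now $\theta=2S$, where $S=\sum_iw_iX_if_i(X_{-i})$ has the law of $S(\mathbf f)$.

The pair $(Z,X)$ has the same law under both priors, and the data are the same function of it. We can therefore couple the two experiments so that the data coincide. Every estimator then satisfies
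$$
|\tilde\theta-0|+|\tilde\theta-2S|\ge2|S|.
$$
Taking expectations shows that one of the two average risks is at least $\mathbb E|S|$, which proves (a). If $|S|\ge u$, at least one of the two errors is at least $u$, which proves (b).

A valid interval contains both $0$ and $2S$ with probability at least $1-2\alpha$. Under the second prior, its length is thus at least $2u$ with probability at least $\Pr(|S|\ge u)-2\alpha$. The same holds at some point in the support of that prior, which proves (c). ∎

### A.3 Proof of Theorem 4.2

By Theorem 4.1, it suffices to bound $\Gamma$.

*Upper bound.* Fix $\mathbf f$ and let $\mathbf U_m=(U_{f_i,m})_i$. Let $m_*$ be the largest power of two not exceeding $n$. The operators $T_m$ commute, so
$$
(T_{2m}-T_m)f=T_{2m}U_{f,m}-T_mU_{f,2m}.
$$
Telescoping gives
$$
\mathbf f=T_2\mathbf f+\sum_{\substack{m=2,4,\dots\\ m<m_*}}(T_{2m}\mathbf U_m-T_m\mathbf U_{2m})+\mathbf U_{m_*}.
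$$
In every term, the $i$th function depends only on the other treatments in the cluster of $i$. The functions $T_2f_i$ are constants, so $\mathbb E|S(T_2\mathbf f)|\le N^{-1/2}$.

For each $m$, split $U_{f_i,m}=V_i+W_i$ with
$$
\mathbb E|V_i|\le\kappa(m),\qquad (m/N)\,\mathbb EW_i^2\le\kappa(m)^2.
$$
For $2\le m'\le2m$, the triangle inequality and Lemma A1(i)–(ii) give
$$
\mathbb E|S(T_{m'}\mathbf U_m)|\le\frac1N\sum_i\mathbb E|V_i|+\Big(\frac m{N^2}\sum_i\mathbb EW_i^2\Big)^{1/2}\le2\kappa(m).
$$
For the last term, use $|B|+1\le n<2m_*$ in Lemma A1(i). This gives $\mathbb E|S(\mathbf U_{m_*})|\le(1+\sqrt2)\kappa(m_*)$. Each $\mathbf U_m$ appears at most twice, so $\Gamma\le N^{-1/2}+5\sum_m\kappa(m)$.

*Lower bound.* Taking $f_i\equiv1$ gives $\Gamma\ge(2N)^{-1/2}$ by Khintchine's inequality.

Now fix $f\in\mathcal F$ and $2\le m\le n$. Form $\lfloor n/m\rfloor$ disjoint groups of size $m$ in each cluster. The total number $L$ of groups satisfies $N/(2m)\le L\le N/m$. Independently for each group, draw a rewiring $F$ of $f$ as in Lemma A3, with the group's treatments $z$ as its arguments.

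Draw independent fair signs $\xi_i$. Give each member $i$ of a group the rule
$$
f_i(z_{-i})=\xi_iF(z_1,\dots,z_{i-1},\xi_i,z_{i+1},\dots,z_m),
$$
and give each ungrouped unit the constant rule $\xi_i$. Every realization is a null configuration.

Averaging $z_if_i$ over $\xi_i$ gives $\frac12\{F(z)-F(z^{\oplus i})\}$ for a grouped unit and zero for an ungrouped unit. Let $X^1,\dots,X^L$ be the independent uniform vectors from Lemma A3, one for each group. By that lemma,
$$
\mathbb E\{S(\mathbf f)\mid X^1,\dots,X^L\}=\frac m{2N}\sum_{b=1}^LU_{f,m}(X^b).
$$
The summands have mean zero. Jensen's inequality and Lemma A2 yield
$$
\Gamma\ge\frac{mL}{2N}\cdot\frac{\|U_{f,m}\|_{(L)}}{37}\ge\frac{\|U_{f,m}\|_{(N/m)}}{148}.
$$
Taking the supremum over $f$ completes the proof. ∎

### A.4 Proof of Corollary 4.3

For any $m\ge2$, split $\mathbf f=T_m\mathbf f+\mathbf U_m$. Since $|U_{f,m}|\le2$, we have $\mathbb EU_{f,m}^2\le2\lambda(m)$. Lemma A1, with $|B|+1\le n$ for the second term, gives
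$$
\Gamma\le\sqrt{m/N}+\sqrt{2\lambda(m)/K}.
$$
Also, $\|U\|_{(K)}\ge K^{-1/2}\mathbb E|U|$, so $\kappa(n)\ge K^{-1/2}\lambda(n)$. By Theorems 4.1 and 4.2,
$$
\lambda(n)/150\le\sqrt K\,R\le2\sqrt{m/n}+2\sqrt{2\lambda(m)}.
$$
If $\inf_m\lambda(m)=0$, then both $\sup_K\sqrt KR$ and $\lambda(n)$ tend to zero as $n\to\infty$. Otherwise, the family is not uniformly noise stable and the left side is bounded away from zero. ∎

### A.5 Proof of Corollary 4.4

We first derive a convenient form of the lower bound. Let
$$
t_m(f)=\sum_{|B|\ge m}\hat f(B)^2,\qquad\beta=\mathbb EU_{f,m}^2.
$$
Since $\rho^m\le e^{-2}$, we have $\beta\ge t_m(f)/2$. For any splitting $U_{f,m}=V+W$,
$$
\beta=\mathbb E(U_{f,m}V)+\mathbb E(U_{f,m}W)\le2\,\mathbb E|V|+\sqrt{\beta\,\mathbb EW^2}.
$$
Hence $\mathbb E|V|\ge\beta/4$ or $\mathbb EW^2\ge\beta/4$. Theorem 4.2 now gives
$$
R\ge c\min\Big\{t_m(f),\ \sqrt{m\,t_m(f)/N}\Big\}\qquad(f\in\mathcal F,\ 2\le m\le n).\tag{A2}
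$$

*First two rows.* Lemma A1(i) gives $\Gamma^2\le\min(d+1,n)/N$. For $d=1$, the lower bound is the term $N^{-1/2}$ in Theorem 4.2. For $d\ge2$, apply (A2) to the product of $d$ inputs, with $m=\min(d,n)$. Unrestricted rules correspond to $d=n$.

*Last two rows.* Put
$$
\ell(m)=\min(1,d/\sqrt m),\qquad h(m)=\min\Big\{\ell(m),\sqrt{m\ell(m)/N}\Big\}.
$$
Taking $V=0$ or $W=0$ and using Lemma A4 gives $\kappa(m)\le Ch(m)$.

For the lower bound, let $f$ be the majority of $M=4m+1$ inputs. Let $s(z)$ be the number of inputs whose reversal changes $f(z)$, so that $s\in\{0,2m+1\}$. The function $sf$ has Fourier coefficients $|B|\hat f(B)$. Thus $\mathbb Es=\sum_B|B|\hat f(B)^2$ and
$$
(2m+1)\mathbb Es=\mathbb Es^2=\sum_B|B|^2\hat f(B)^2\le m\,\mathbb Es+M^2t_m(f).
$$
An even number $r$ of fair signs sum to zero with probability at least $(2r)^{-1/2}$. Hence $\mathbb Es\ge M/\sqrt{8m}$, and so $t_m(f)\ge1/(12\sqrt m)$.

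The product of $d$ such majorities on disjoint inputs lies in $\mathcal L_d$. Its squared Fourier coefficients form a product distribution, so its tail is at least
$$
1-\{1-1/(12\sqrt m)\}^d\ge c\,\ell(m).
$$
By (A2), $R\ge ch(m)$ for $2\le m\le n$.

The two terms defining $h$ are equal at $m_0=\min\{(dN)^{2/3},N\}$. Below $m_0$, doubling $m$ multiplies $h$ by a factor between $2^{1/4}$ and $2^{1/2}$. For $m_0<m\le n$, we have $h(m)=d/\sqrt m$. The maximum of $h$ over $2\le m\le n$ and its dyadic sum therefore both have order
$$
h(\min(m_0,n))=\min\Big\{m_0/N,\ \sqrt{\ell(n)/K}\Big\}.
$$
This is the stated rate. ∎

### A.6 Proof of Theorem 4.5

*(a)* Let $\psi(x)=\inf_{x=y+y'}(|y|+y'^2)$. This function is convex. It equals $|x|-1/4$ for $|x|\ge1/2$, so $\psi(x)\ge3/4$ when $|x|\ge1$.

Put $a_i=2w_i/u$ and omit terms with zero load. If some $a_i>1$, the claimed bound exceeds one. Otherwise, let $m_i=\lceil2/a_i\rceil$, which lies in $[2/a_i,3/a_i]$. Split the function $\bar f_i$ in (A1) as
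$$
\bar f_i=U_{\bar f_i,m_i}+T_{m_i}\bar f_i.
$$
Lemma A4 and convexity give $\mathbb E|U_{\bar f_i,m_i}|\le2/\sqrt{m_i}$. Bound the first part in $L^1$ and the second by Lemma A1(i) and (iii). This yields
$$
\mathbb E\,\psi\Big(\frac{2S(\bar{\mathbf f})}u\Big)
\le\sum_i\Big\{\frac{2a_i}{\sqrt{m_i}}+a_i^2(1+\sqrt{m_i})\Big\}
\le(\sqrt2+1+\sqrt3)\sum_ia_i^{3/2}
\le12\Big(\frac{\|w\|_{3/2}}u\Big)^{3/2}.\tag{A3}
$$
Markov's inequality proves (a). Integrating the tail gives $R\le3\cdot16^{2/3}\|w\|_{3/2}\le20\|w\|_{3/2}$.

*A construction for (b) and (c).* Suppose $G_1,\dots,G_L$ are disjoint groups of even sizes $m_1,\dots,m_L$, each with total load at least $u$. Draw independent fair signs $\xi_b$. Give $i\in G_b$ the rule
$$
f_i=\xi_b\operatorname{sgn}\Big(\sum_{h\in G_b\setminus\{i\}}z_h\Big),
$$
and give all other units the rule $1$.

If the treatments in $G_b$ sum to zero, that group contributes $-\xi_b\sum_{i\in G_b}w_i$ to $S(\mathbf f)$. At least one of the two values of $\xi_b$ then gives $|S(\mathbf f)|\ge u$. Ties are independent across groups and have probabilities at least $(2m_b)^{-1/2}$. Fix the signs that maximize $\Pr(|S(\mathbf f)|\ge u)$ and apply Theorem 4.1(b). For every design and estimator,
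$$
\sup_Y\Pr(|\tilde\theta-\theta|\ge u)\ge\frac14\Big[1-\exp\Big\{-\sum_b(2m_b)^{-1/2}\Big\}\Big].\tag{A4}
$$
Both priors in Section A.2 have binary outcomes here.

*(b)* Let $u=\|w\|_{3/2}/5$, and order the loads as $w_1\ge w_2\ge\cdots$. If $w_1\ge u$, then $f_i\equiv1$ gives $\Pr(|S(\mathbf f)|\ge u)\ge1/2$, and Theorem 4.1(b) proves the claim.

Otherwise, go through the units in order, two at a time, and close a group as soon as its load reaches $u$. This produces groups $G_1,\dots,G_L$ and a possibly empty remainder $G_{L+1}$, each with total load below $3u$. Individual loads are below $u$ in $G_1$. By the ordering, they are at most $3u/m_b$ in $G_{b+1}$. Hence
$$
(5u)^{3/2}=\sum_iw_i^{3/2}\le(3u)^{3/2}\Big(1+\sum_{b=1}^Lm_b^{-1/2}\Big).
$$
Since $(5/3)^{3/2}>2$, we obtain $\sum_bm_b^{-1/2}\ge1$. The right side of (A4) is then at least $(1-e^{-1/\sqrt2})/4>1/8$. It follows that $R\ge u/8=\|w\|_{3/2}/40$.

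*(c)* The upper bound is part (a). For the lower bound, let $m$ be the smallest even integer with $m\ge un$. Then $m\le n$, and there are $L\ge n/(2m)$ disjoint groups of size $m$. The sum in (A4) is at least $n(2m)^{-3/2}$.

If $un<1$, then $m=2$ and this quantity is at least $1/4$. Otherwise $m\le3un$, and it is at least $6^{-3/2}n^{-1/2}u^{-3/2}$. The claim follows from $1-e^{-x}\ge\min(1,x)/2$. ∎

### A.7 Proof of Theorem 4.6

We use the following form of the sharpened Bourgain theorem (Kindler, Kirshner and O'Donnell 2018).

> For every $\varepsilon>0$ there is $\delta\in(0,1)$ with the following property. For every $m\ge2$ there is a finite $J(m,\varepsilon)$ such that any $\pm1$-valued $f$, on any number of inputs, with $t_m(f)\le\delta/\sqrt m$ agrees with a function of at most $J(m,\varepsilon)$ coordinates on at least a fraction $1-\varepsilon$ of its inputs.

Since $\mathcal F$ is not approximately sparse, there is an $\varepsilon>0$ for which no finite $J$ works for all its rules. Let $\delta$ correspond to this $\varepsilon$. Then, for every $m\ge2$, some $f\in\mathcal F$ has $t_m(f)>\delta/\sqrt m$. Apply (A2) with $N=n$ and $m=\lceil n^{2/3}\rceil$:
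$$
R\ge c\min\{\delta m^{-1/2},\ \delta^{1/2}m^{1/4}n^{-1/2}\}\ge c'\delta\,n^{-1/3}.\qquad\blacksquare
$$

## B Additional theoretical results

### B.1 Other assignment mechanisms

Consider either independent assignment with treatment probabilities $p_i$, or complete randomization within strata, where $p_i$ is the treated fraction in the stratum of $i$. Let $\omega_i=1/p_i$ if $Z_i=1$ and $\omega_i=1/(1-p_i)$ otherwise.

Obtain $Z^{[i]}$ from $Z$ by reversing the treatment of $i$. Under complete randomization, also reverse the treatment of a uniformly chosen unit in the opposite arm of the same stratum, so that the new assignment remains feasible. Define
$$
\hat\theta=\sum_jv_j\omega_{i^*}Z_{i^*}Y_j(Z),\qquad
\theta=\frac12\sum_jv_j\omega_{i^*}Z_{i^*}\big[Y_j(Z)-\mathbb E\{Y_j(Z^{[i^*]})\mid Z\}\big].
$$
This estimand averages the realized effects over the two arms. Under the fair-coin design, both definitions agree with those of Section 3.3.

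**Proposition B1 (Bernoulli and stratified designs).** Let $\mathcal F=\mathcal L_1$ and $\eta\le p_i\le1-\eta$ for some $\eta>0$. Then $\mathbb E\theta=\mathrm{DE}^\pi$, with $\pi$ equal to the design, and
$$
\Pr(|\hat\theta-\theta|\ge u)\le16\{\|w\|_{3/2}/(\eta u)\}^{3/2}.
$$

*Proof.* Put $q_i=2\min(p_i,1-p_i)$. We generate the design in two steps.

Under independent assignment, make each unit active independently with probability $q_i$, and toss a fair coin for each active unit. Under complete randomization, choose uniformly in each stratum as many disjoint pairs as the smaller arm has units. Call their members active, and toss one fair coin per pair to select its treated member. In both cases, inactive units receive their more likely treatment.

Given $Z$, unit $i$ is active with probability $q_i\omega_i/2$. Its partner, if it has one, is uniform in the opposite arm. Let $Z^{[i]}$ now be the result of reversing the coin of $i$, and set
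$$
D=\sum_{j:\ i^*\text{ active}}\frac{v_j}{q_{i^*}}Z_{i^*}\{Y_j(Z)+Y_j(Z^{[i^*]})\}.
$$
Then $\mathbb E(D\mid Z)=\hat\theta-\theta$.

Condition instead on the first step. Each treatment is then a constant or a signed coin. By closure under rewiring, $D$ has the form (A1) in the coins, with loads $\tilde w_b=\sum_{i\text{ using coin }b}w_i/q_i$. In particular, $\mathbb ED=0$, so $\mathbb E\theta=\mathbb E\hat\theta=\mathrm{DE}^\pi$.

Each coin is used by at most two units and $q_i\ge2\eta$, so $\|\tilde w\|_{3/2}\le\|w\|_{3/2}/\eta$. The claimed bound is trivial if $u<2\|w\|_{3/2}/\eta$. Otherwise every $2\tilde w_b/u$ is at most one. Inequality (A3), which does not require the loads to sum to one, and Jensen's inequality give
$$
\mathbb E\,\psi\{(\hat\theta-\theta)/u\}\le\mathbb E\,\psi(D/u)\le12\{\|w\|_{3/2}/(\eta u)\}^{3/2}.
$$
Markov's inequality completes the proof. ∎

### B.2 Multiple key-intervention units

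Consider the fair-coin design, and let unit $j$ have a set $I_j$ of at most $r$ key-intervention units. Let $\mathcal C_j$ be an event determined by their treatments, such as a given fraction being treated, with $\Pr(\mathcal C_j)\ge q$. Put $\varphi_j=\mathbf 1(\mathcal C_j)/\Pr(\mathcal C_j)$ and define
$$
\hat\tau=\sum_jv_j\varphi_jY_j^{\rm obs},\qquad
\tau=\sum_jv_j\,\mathbb E(\varphi_jY_j\mid Z_{-I_j}),\qquad
\Delta=\max_i\sum_{j:\,i\in I_j}v_j.
$$
Here $\mathbb E\tau$ is the stochastic-intervention estimand $\tau^\pi$ of Chattopadhyay et al. (2023), and $\tau$ is its realized version.

**Proposition B2 (Multiple key-intervention units).** Suppose that, for each value of its key treatments, $Y_j$ belongs to $\mathcal F$ as a function of the remaining treatments. Then, for every $m\ge2$,
$$
\mathbb E|\hat\tau-\tau|\le2\lambda(m)+\sqrt{(\Delta/q)\{r+m\lambda(m)/2\}}.
$$
For $\mathcal F=\mathcal L_1$, it follows that $\mathbb E|\hat\tau-\tau|\le C\{(\Delta/q)^{1/3}+(r\Delta/q)^{1/2}\}$.

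*Proof.* Let $g_j$ be the result of applying $T_m$ to the non-key coordinates of $Y_j$. Since $\mathbb E(\varphi_j|Y_j-g_j|)\le\lambda(m)$, replacing every $Y_j$ by $g_j$ changes $\hat\tau-\tau$ by at most $2\lambda(m)$ in $L^1$.

After this replacement, the Fourier coefficient of the error at $B$ is
$$
\sum_{j:\,I_j\cap B\ne\emptyset}v_j\widehat{\varphi_jg_j}(B).
$$
The weights in this sum total at most $\Delta|B|$. By the Cauchy–Schwarz inequality, the second moment of the error is at most
$$
\Delta\sum_jv_j\sum_B|B|\,\widehat{\varphi_jg_j}(B)^2.
$$
Use $|B|\le r+|B\setminus I_j|$, apply Parseval's identity in the key coordinates, and apply Lemma A1(iii) for each value of the key treatments. The inner sum is then at most $\mathbb E\varphi_j^2\,\{r+m\lambda(m)/2\}$. Since $\mathbb E\varphi_j^2\le1/q$, the first claim follows.

The second claim follows from Lemma A4 with $m=\max\{2,\lceil(q/\Delta)^{2/3}\rceil\}$. ∎
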